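# Which diffusions arise from alternating diffusion? Universality and a topological obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several sensors observe a common manifold through different metrics, alternating diffusion converges to a second-order operator, usually described as a deformed Laplace–Beltrami operator. We ask which operators occur. In dimension at least three, every elliptic diffusion operator occurs exactly, with two smooth sensors whose pairwise distances agree to any prescribed relative accuracy. On surfaces the same holds with three sensors but fails with two: a nondegenerate drift produced by two sensors has at least $2|\chi|$ zeros, where $\chi$ is the Euler characteristic. These results hold for every smooth positive sampling density and every kernel normalization except $\alpha=1/2$. In particular, every elliptic diffusion operator on a closed manifold of dimension at least three is a sum of two Laplace–Beltrami operators.

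## 1. Introduction

Spectral methods for sensor fusion are usually justified through a continuum limit. One identifies the differential operator that the algorithm approximates and reads the output as a description of its geometry. For a single sensor, the diffusion maps of Coifman and Lafon [3] approximate a weighted Laplacian. Its spectrum is real and is stable under small bi-Lipschitz deformations of the data.

Alternating diffusion (AD), introduced by Lederman and Talmon [2], multiplies the diffusion operators of several sensors. Talmon and Wu [1] analyzed it in a model where each sensor induces its own metric on a common manifold. They call the limit a deformed Laplace–Beltrami operator and state that it is self-adjoint. Yeh, Wu, Talmon and Tsui [4] make the same statement for a landmark variant, and partly on that basis hypothesize that its eigenvalues are asymptotically real. Limits of related multi-sensor constructions are computed in [5, 6, 7].

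These works pass from the sensors to the operator. We consider the opposite direction: *given an operator on the common manifold, are there sensors for which it is the limit of AD?*

The closest earlier results concern averages of Laplacians. Froyland's dynamic Laplacian [8] is such an average, and it is self-adjoint because its terms share an invariant measure. Karrasch and Keller [9] ask whether it is the Laplace–Beltrami operator of a single metric, and show that this is so for two metrics on an interval. That switching between diffusions can create transport is familiar from flashing ratchets [10]. A general drift can also be obtained by building it into an asymmetric kernel [11]. In our problem every kernel is the standard Gaussian, the sampling measure is fixed, and only the metrics can be chosen. We know of no earlier description of the resulting class of operators.

We prove three results.

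(i) In dimension $d\ge3$, two sensors produce every elliptic diffusion operator, and on surfaces three sensors do. The sensors can be almost isometric to one another.

(ii) Two sensors on a surface are subject to a sharp topological constraint. For example, $\Delta+\beta\,\partial_\phi$ on the round sphere, with $\phi$ the longitude, is not a sum of two Laplace–Beltrami operators for any $\beta\neq0$.

(iii) The limit of AD need not be self-adjoint in any inner product. Among the normalizations of [3], only $\alpha=1/2$ guarantees that it is.

Section 2 describes the model and reduces the question to a first-order equation. Section 3 states the theorems, Section 4 applies them to spectral embedding, and Section 5 concludes. The main proofs are in the appendices.

## 2. The common manifold model and its limit operator

### 2.1. Common manifold model

We use the model without nuisance variables from [1, Section 3]. All objects are smooth. Let $\mathcal M$ be a closed connected manifold of dimension $d$, and let $\mu$ be a probability measure with positive density. A *sensor* is an embedding $\iota_i$ of $\mathcal M$ in a Euclidean space, $i=1,\dots,m$. It induces a metric $g_i$.

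Fix $\alpha\in[0,1]$ and set
$$
k_i(x,x')=e^{-|\iota_i(x)-\iota_i(x')|^2/4\epsilon},\qquad q_i(x)=\int k_i(x,\cdot)\,d\mu,\qquad
P_if(x)=\frac{\int k_i(x,\cdot)\,q_i^{-\alpha}f\,d\mu}{\int k_i(x,\cdot)\,q_i^{-\alpha}\,d\mu}.
$$
The AD operator is $T_\epsilon=P_m\cdots P_1$. The case analyzed in [1] is $m=2$, $\alpha=0$.

For a metric $g$, write
$$
L^gf=\Delta_gf+2(1-\alpha)\Big\langle\nabla\log\frac{d\mu}{dV_g},\nabla f\Big\rangle_g .
$$
By [3], $(P_if-f)/\epsilon\to L^{g_i}f$ uniformly as $\epsilon\to0$, for every smooth $f$. The $P_i$ are contractions of $C(\mathcal M)$ that converge strongly to the identity. Telescoping the product therefore gives
$$
\lim_{\epsilon\to0}\frac{T_\epsilon f-f}{\epsilon}=\sum_{i=1}^mL^{g_i}f .
$$
We use this intrinsic form of the limit, and do not rely on the coordinate expansion in [1].

### 2.2. The drift of alternating diffusion

**Definition 2.1 (Attainable operator).** A *diffusion operator* is a real second-order differential operator $L$ with $L1=0$ and positive definite second-order coefficients. It can be written uniquely as $L=L^g+X$, where $g$ is a metric and $X$ is a vector field, called the *drift*. We call $L$ *attainable with $m$ sensors* if $L=\sum_{i=1}^mL^{g_i}$ for some metrics $g_i$.

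By Nash's embedding theorem [12], every metric is induced by a sensor.

**Definition 2.2 (Splitting).** A *splitting* on $(\mathcal M,g)$ is a tuple $B=(B_1,\dots,B_m)$ of positive definite symmetric endomorphism fields of $T\mathcal M$ with $\sum_iB_i=I$. We put
$$
F(B)=\sum_{i=1}^mB_i\nabla\log\det B_i .
$$

Comparing second-order terms shows that $\sum_iL^{g_i}$ has metric $g$ exactly when $g_i=g(B_i^{-1}\cdot,\cdot)$ for a splitting $B$.

**Proposition 2.3.** *For these metrics,*
$$
\sum_{i=1}^mL^{g_i}=L^g+\big(\tfrac12-\alpha\big)F(B).\tag{1}
$$
*In particular, the drift vanishes if $\alpha=1/2$, if $m=1$, or if $d=1$.*

*Proof.* We have $L^g=\operatorname{div}_\nu\nabla$, where $\nu=(d\mu/dV_g)^{2-2\alpha}dV_g$. The gradient of $g_i$ is $B_i\nabla$, and the corresponding measure is $(\det B_i)^{1/2-\alpha}\nu$. Hence
$$
L^{g_i}f=\operatorname{div}_\nu(B_i\nabla f)+\big(\tfrac12-\alpha\big)\langle B_i\nabla\log\det B_i,\nabla f\rangle .
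$$
Summing gives (1). If $m=1$ then $B_1=I$, and if $d=1$ then $F(B)=\nabla\sum_iB_i=0$. ∎

Thus, for $\alpha\ne1/2$, we need to know for which vector fields $Y$ the equation $F(B)=Y$ can be solved.

## 3. Analysis of the attainable operators

The first theorem says that, apart from one case, the restrictions in Proposition 2.3 are the only ones.

**Theorem 3.1.** *Let $\alpha\ne1/2$, $d\ge2$, $m\ge2$ and $(d,m)\ne(2,2)$. Then every diffusion operator $L=L^g+X$ is attainable with $m$ sensors.*

*Moreover, given $\delta>0$ and an isometric embedding $\iota$ of $(\mathcal M,mg)$, the sensors can be chosen so that*
$$
1-\delta\le\frac{|\iota_i(x)-\iota_i(x')|}{|\iota(x)-\iota(x')|}\le1+\delta\qquad\text{for all } i \text{ and all } x\ne x'.\tag{2}
$$

The drift $X$ need not be small. The second theorem concerns the remaining case.

**Theorem 3.2.** *Let $\alpha\neq1/2$ and $d=m=2$, and let $L=L^g+X$.*

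*(a) If $L$ is attainable and the zeros of $X$ are nondegenerate, then $X$ has at least $2|\chi(\mathcal M)|$ zeros.*

*(b) Conversely, suppose the zeros of $X$ are nondegenerate and number at least $2|\chi(\mathcal M)|$. Then some $L^g+X'$ is attainable, where $X'$ has exactly the same zeros, nondegenerate and with the same indices.*

*(c) Every $L$ is a norm resolvent limit, on $L^2(\mathcal M)$, of attainable operators.*

A general nondegenerate vector field needs only $|\chi(\mathcal M)|$ zeros. Hence, on every surface with $\chi\neq0$, part (a) excludes a nonempty $C^1$-open set of drifts. Part (b) shows that there is no further constraint on the positions or indices of the zeros.

Together with Proposition 2.3, the theorems give the following classification.

**Corollary 3.3.** *All diffusion operators on all closed connected $d$-manifolds are attainable with $m$ sensors if and only if*
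$$
\alpha\neq\tfrac12,\qquad d\ge2,\qquad m\ge2,\qquad (d,m)\ne(2,2).
$$
*In particular, taking $\alpha=1$, every diffusion operator is a sum of two Laplace–Beltrami operators if $d\ge3$, and of three if $d=2$. On surfaces with $\chi\ne0$, three cannot be reduced to two.*

## 4. Application to spectral embedding

Let $\mathcal M$ be the unit sphere $S^3\subset\mathbb C^2$, with uniform sampling measure and round Laplacian $\Delta$. Take $m=2$ and $\alpha\neq1/2$, and let $\iota$ be the inclusion. Under (2), the min–max principle shows that all nonzero eigenvalues of each $L^{g_i}$ lie within a factor $1+O(\delta)$ of those of $\Delta$. Each sensor alone thus sees an almost round sphere.

Let $V$ generate the Hopf flow $z\mapsto e^{it}z$. By Theorem 3.1, for all real $\beta$ and all $\delta>0$ there are two such sensors whose AD limit is $2\Delta+\beta V$. The coordinate $z_1$ is an eigenfunction with eigenvalue $-6+i\beta$. The self-adjointness stated in [1] therefore fails in general.

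Likewise, the limit can be $2\Delta+2\nabla\log\rho\cdot\nabla$ for any positive probability density $\rho$. Its stationary law is $\rho\,d\mu$. Two almost identical views of a uniformly sampled sphere can thus produce clusters at any prescribed locations.

The cause is visible in (1). The metric $g$ depends only on the values of the $g_i$, whereas $F$ involves their derivatives, which (2) does not control. With $\alpha=1/2$ this term disappears. The limit is then self-adjoint on $L^2(\mu)$, for the same reason as the dynamic Laplacian [8, 9], and its spectrum is stable under (2).

## 5. Conclusions

Unless $\alpha=1/2$, being a limit of AD places no restriction on a diffusion operator in dimension at least three. On surfaces, two sensors obey a topological constraint that a third sensor removes.

One question is left open. We have not shown that the zero count in Theorem 3.2(a) suffices for the exact attainability of a given drift. In particular, we do not know whether two sensors always suffice on the torus or the Klein bottle. Our results concern the limit $\epsilon\to0$ with fixed sensors, and we do not estimate the bandwidth or sample size at which the drift becomes visible.

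## Appendix A. Proof of Theorem 3.1

Fix $g$ and a vector field $Y$. We solve $F(B)=Y$ with every $B_i$ as close to $I/m$ as desired.

We first rewrite the system as a scalar Hamilton–Jacobi equation with a slack variable. We then construct a strict subsolution and let the slack absorb the difference, in the spirit of Nash and Gromov [12, 13]. Topology can force this procedure to degenerate at points and along curves, and there we solve the equation directly.

### A.1. Reduction to a scalar equation

Put $C_i=B_i-I/m$ and $\mathbb R^m_0=\{v\in\mathbb R^m:\sum v_i=0\}$. Define
$$
S(C)=-\frac1m\sum_i\log\det(mB_i),\qquad W_i(C)=\log\det(mB_i)+S(C).
$$
Then $W$ takes values in $\mathbb R^m_0$, and $dW(0)C=m(\operatorname{tr}C_i)_i$. The function $S$ is convex and proper, with a nondegenerate minimum $S(0)=0$.

For $n\in T_x\mathcal M\otimes\mathbb R_0^m$, write $Cn=\sum_iC_in_i$. The equation $F(B)=Y$ becomes
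$$
W(C)=w,\qquad S(C)=s,\qquad C\,\nabla w=Y+\nabla s.\tag{A.1}
$$

Since $d\ge2$, traceless symmetric matrices carry a nonzero vector to every vector. So for $|n|=1$, the map $C\mapsto((\operatorname{tr}C_i)_i,\,Cn)$ is onto $\mathbb R_0^m\times T_x\mathcal M$. Its kernel $K_n$ has dimension
$$
(m-1)\Big(\frac{d(d+1)}2-1\Big)-d .\tag{A.2}
$$
This equals $2$ for $(d,m)=(3,2)$ and $(2,3)$, and exceeds $d$ in all other cases of the theorem. It equals $0$ in the excluded case $(2,2)$.

**Lemma A1.** *There are $a,\kappa_0>0$ and diffeomorphisms $\Phi_n$, depending smoothly on $(x,n)$, from*
$$
\{(w,y,z)\in\mathbb R^m_0\times T_x\mathcal M\times K_n:\ |w|,|y|,|z|<a\}
$$
*onto neighborhoods of $\{S\le\kappa_0\}$, with $\Phi_n(0)=0$ and the following properties. If $C=\Phi_n(w,y,z)$, then $W(C)=w$ and $Cn=y$. The function $h_n=S\circ\Phi_n$ has positive definite Hessian, and $\partial_zh_n(w,y,0)=0$.*

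*Proof.* Let $z'$ be the orthogonal projection of $C$ to $K_n$. By the inverse function theorem, $(w,y,z')=(W(C),Cn,z')$ are coordinates near $0$. Since the minimum of $S$ is nondegenerate, the equation $\partial_{z'}S=0$ defines a smooth graph $z'=z_0(w,y)$. Put $z=z'-z_0(w,y)$.

The Hessian of $h_n$ is positive definite at the origin, hence nearby. Compactness of the set of pairs $(x,n)$ gives a uniform $a$, and then a uniform $\kappa_0$. ∎

We may take $\kappa_0$ as small as we wish, and $S<\kappa_0$ then forces $C$ to be small. Strict convexity and compactness of $\{h_n\le\kappa_0\}$ give the following rescaling property.

**(R)** If $h_n(w,y,0)<s<\kappa_0$ and $0\ne z\in K_n$, there is a unique $t>0$ with $h_n(w,y,tz)=s$. It depends smoothly on the data.

Given $w:\mathcal M\to\mathbb R_0^m$, let $\mathcal P=\{\nabla w=0\}$ and $\mathcal M'=\mathcal M\setminus\mathcal P$. On $\mathcal M'$ put $n=\nabla w/|\nabla w|$, let $K$ be the vector bundle with fibers $K_n$, and set
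$$
\mathcal H(x,p,z)=h_n\Big(w,\frac{Y+p}{|\nabla w|},z\Big),\qquad G(s)=\mathcal H(x,\nabla s,0)-s .
$$
Suppose a function $s$ and a section $z$ of $K$ satisfy
$$
\mathcal H(x,\nabla s,z)=s.\tag{A.3}
$$
Then $C=\Phi_n\big(w,(Y+\nabla s)/|\nabla w|,z\big)$ solves (A.1).

We call $s$ a *subsolution* on an open subset of $\mathcal M'$ if $s<\kappa_0$ and $\sup G(s)<0$ there. This includes the requirement that the arguments of $h_n$ lie in its domain. Note that $G$ is convex in $(s,\nabla s)$.

### A.2. A function with a large gradient

**Lemma A2.** *For every $\eta>0$ there are a Morse function $w_0$ and a function $f$, vanishing at the critical points of $w_0$, such that*
$$
|w_0|<\eta,\qquad |f|<\eta,\qquad |Y+\nabla f|\le\eta\,|\nabla w_0| .
$$

*Proof.* We use a simple form of Donaldson's coloring argument [14].

First, for all $R,b>0$ there is $c>0$ with the following property. If $\|u\|_{C^3}\le R$ on the closed unit ball of $\mathbb R^d$, then some $v$ with $|v|<b$ satisfies
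$$
|\partial u+v|+|\det\partial^2u|\ge c\quad\text{on the ball}.
$$
Indeed, these functions have compact closure in $C^2$. Sard's theorem supplies a vector $v$ and a positive lower bound for each element of the closure, and half that bound persists in a $C^2$-neighborhood.

For large $\lambda$, choose a maximal $1$-separated set for the metric $\lambda^2g$. The unit balls around its points cover $\mathcal M$. Color the points so that balls of radius $2$ of the same color are disjoint. The number of colors, and the bounds on the metric in normal coordinates on these balls, are independent of $\lambda$.

Start from $u=0$ and treat the colors in turn. On each ball add $\langle v,x\rangle$, chosen as above, multiplied by a fixed cutoff that equals $1$ on the unit ball and is supported in the ball of radius $2$. At each stage take $b\le1$ so small that at least half of every earlier lower bound survives to the end. The resulting $u$ is bounded in $C^3$, and $|\partial u|+|\det\partial^2u|$ is bounded below on every unit ball, uniformly in $\lambda$.

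By the quantitative inverse function theorem, the critical points of $u$ are uniformly separated in $\lambda^2g$, and a point where $|\partial u|$ is small lies within $O(|\partial u|)$ of one of them. In the metric $g$ this gives
$$
|\nabla u|\ge c\lambda\min(1,\lambda r),
$$
where $r$ is the distance to the critical set.

In $g$-normal coordinates at each critical point $q$, put $f=-\varphi(\lambda x)\langle Y(q),x\rangle$, and put $f=0$ elsewhere. Here $\varphi$ is a fixed cutoff, equal to $1$ near $0$, with support small enough that these pieces are disjoint. Then $f=O(1/\lambda)$ and $|Y+\nabla f|=O(\min(1,\lambda r))$. Take $w_0$ to be a small fixed multiple of $u$, and then take $\lambda$ large. ∎

### A.3. Exact solutions at critical points

For $m=2$ the function $w$ is scalar and must have critical points. Identify $\mathbb R^2_0$ with $\mathbb R$ using the unit vector $(1,-1)/\sqrt2$. Then $C$ is a single symmetric matrix, $B_{1,2}=I/2\pm C/\sqrt2$, and
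$$
W=\frac1{\sqrt2}\log\frac{\det(I+\sqrt2C)}{\det(I-\sqrt2C)},\qquad S=-\frac12\log\det(I-2C^2).
$$
The gradients of $W$ and $S$ are $2N$ and $2NC$, where $N=(I-2C^2)^{-1}$. At a nonscalar diagonal matrix they are diagonal and linearly independent.

**Lemma A3.** *Let $m=2$ and $d\ge3$, and fix normal coordinates $x$ at $q\in\mathcal M$. Let $C_*=\operatorname{diag}(c_1,\dots,c_d)$ have distinct entries, with $S(C_*)<\kappa_0$. Let $A_0=\operatorname{diag}(\pm1,\pm2,\dots,\pm d)$, with any signs.*

*There is a symmetric matrix $A'$ such that, for all large $\Lambda$ outside a countable set, (A.1) has a smooth solution $(C^q,w^q,s^q)$ near $q$ with the following properties.*

1. *$C^q(q)=C_*$, and $q$ is a critical point of $w^q$ with Hessian $A=\Lambda A_0+A'$.*
2. *On a punctured ball, the $z$-coordinate $z^q$ of $C^q$ is transverse to zero. Its zero set is empty if $d\ge4$, and consists of finitely many arcs ending at $q$ if $d=3$.*
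3. *On that punctured ball there is a smooth function $\psi=O(|x|^2)$ such that $s^q-\psi$ is a subsolution, and $\psi=0$, $d\psi\ne0$ on $\{z^q=0\}$.*

*Proof.* We follow the classical scheme of solving formally and then removing a flat error, that is, an error vanishing to infinite order at $q$.

*Step 1: a formal solution.* Use an orthonormal frame that equals $(\partial_i)$ at $q$. By the implicit function theorem there is a smooth diagonal matrix $D(w,s,E)$, defined for small off-diagonal symmetric $E$, such that $C=D+E$ satisfies $W(C)=w$ and $S(C)=s$. We take $D$ in an affine plane through $C_*$ on which $(W,S)$ are local coordinates. At the base point, $D=C_*$ and $\partial_ED=0$.

We seek power series
$$
w=W(C_*)+\tfrac12\langle Ax,x\rangle+w_3+\cdots,\qquad s=S(C_*)-\langle Y(q),x\rangle+s_2+\cdots,\qquad E=E_1+\cdots,
$$
where subscripts denote degrees. The equation $C\nabla w-\nabla s=Y$ holds in degree $0$.

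In degree $1$ it reads $C_*Ax-\partial s_2=Jx$, with $J$ independent of $A$. This is solvable for $s_2$ exactly when $(c_i-c_j)A_{ij}=J_{ij}-J_{ji}$. These conditions define the off-diagonal part $A'$ and leave the diagonal of $A$ free.

In degree $k+1\ge2$ the equation reads
$$
E_kAx+C_*\partial w_{k+2}-\partial s_{k+2}=\text{terms already determined}.\tag{A.4}
$$
We claim that the left side is surjective when $A$ is replaced by $A_0$. Consider a monomial field $x^\gamma e_i$ of degree $k+1$. Put $v=A_0x$. The first term of (A.4) produces all polynomial multiples of $v_je_i+v_ie_j$, $i\ne j$, of this degree. For distinct $i,j,l$,
$$
v_l(v_je_i+v_ie_j)+v_j(v_le_i+v_ie_l)-v_i(v_le_j+v_je_l)=2v_jv_le_i .
$$
This covers monomials containing two different variables other than $x_i$. Any other monomial depends only on $x_i$ and one $x_j$, with $j\neq i$. Choose a homogeneous $w_{k+2}(x_i,x_j)$ with $\partial_iw_{k+2}=x^\gamma$, and take $s_{k+2}=c_jw_{k+2}$ and $E_k=0$. This produces $(c_i-c_j)x^\gamma e_i$, and the claim follows.

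For each $k$, some maximal minor of (A.4) with the matrix $A_0+A'/\Lambda$ is therefore a nonzero polynomial in $1/\Lambda$. Multiplying this matrix by $\Lambda$ does not change the range. So, outside a countable set of $\Lambda$, all the equations (A.4) are solvable.

Borel's lemma now gives smooth $w,\tilde s,E$ with these Taylor series. With $\tilde C=D(w,\tilde s,E)+E$, we have
$$
W(\tilde C)=w,\qquad S(\tilde C)=\tilde s,\qquad Y+\nabla\tilde s=\tilde C\nabla w+R,
$$
where $R$ is flat.

*Step 2: the degenerate directions.* For a unit vector $n\in T_q\mathcal M$, let $z_*(n)$ be the $z$-coordinate of $C_*$. If $z_*(n)=0$, then $\partial_zh_n=0$. With $c=\partial_wh_n$ and $\xi=\partial_yh_n$, this gives
$$
dS(\dot C)=c\,dW(\dot C)+\langle\xi,\dot Cn\rangle
$$
at $C_*$. Equivalently,
$$
2\langle N(C_*-cI)v,v\rangle=\langle\xi,v\rangle\langle n,v\rangle\qquad\text{for all } v.\tag{A.5}
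$$
The form on the left is diagonal of rank at least $d-1$, and the form on the right has rank at most $2$. Hence $z_*$ has no zeros if $d\ge4$. If $d=3$, the vectors $\xi$ and $n$ are independent at every zero.

For $d=3$ the zeros are also transverse. To see this, note that $\partial_zh_n$ is a positive definite matrix times $z$. It represents the restriction of $dS$ to $\{\dot C:\dot Cn=0,\ dW(\dot C)=0\}$. So, up to a bundle isomorphism, $z_*(n)$ is the restriction of the form $2NC_*$ to $n^\perp$, modulo the restriction of $N$.

Move a zero $n$ with velocity $0\neq\dot n\perp n$, and parametrize the moving plane by $v\mapsto v-t\langle v,\dot n\rangle n$, $v\in n^\perp$. By (A.5), the derivative of the section is the class of $-\langle\xi,v\rangle\langle\dot n,v\rangle$. This is a nonzero product of linear forms on $n^\perp$, so it is not a multiple of the definite form $N$. The zeros are thus transverse, and finite in number.

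Finally, $\xi$ is not parallel to $A_0^{-1}n$. Otherwise, writing $A_0=\operatorname{diag}(a_i)$, diagonality in (A.5) would give $(a_i^{-1}+a_j^{-1})n_in_j=0$ for $i\ne j$. Then $n$ would lie on a coordinate axis and $\xi$ would be parallel to $n$. It follows that, for large $\Lambda$,
$$
\xi\ \text{ is not parallel to }\ A^{-1}n\ \text{ at any zero of } z_*.\tag{A.6}
$$

*Step 3: removing the flat error.* Write $x=r\theta$ with $\theta\in S^{d-1}$, allowing small $r$ of either sign. Then $\nabla w=r\zeta(r,\theta)$, with $\zeta$ smooth and $\zeta(0,\theta)=A\theta$. Put $n=\zeta/|\zeta|$ and write $\tilde C=\Phi_n(w,\tilde y,\tilde z)$. All these quantities are smooth across $r=0$. By Step 2, $\tilde z$ vanishes transversally along finitely many curves $\theta=\theta_j(r)$, and there are none if $d\ge4$.

We look for $s^q=\tilde s+r^2u$ and $z^q=t\tilde z$. For $r>0$, equation (A.3) becomes
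$$
h_n\Big(w,\ \tilde y+\frac{R/r+\mathcal Du}{|\zeta|},\ t\tilde z\Big)=\tilde s+r^2u,\tag{A.7}
$$
where
$$
\mathcal Du=r^{-1}\nabla(r^2u)=g^{-1}\big((2u+r\partial_ru)\theta+\partial_\theta u\big).
$$
Extend $R/r$ by zero to $r\le0$. This extension is smooth, and $u=0$, $t=1$ solves (A.7) for $r\le0$.

By (A.6), $\xi$ is not parallel to $\theta_j(0)$. We can therefore choose a smooth $\psi_0(r,\theta)$ that vanishes on the curves and satisfies $\langle\xi,\partial_\theta\psi_0\rangle>0$ at each point $(0,\theta_j(0))$. Near such a point, consider (A.7) with $t=1$, with data $u=0$ on $\{\psi_0=0\}$, and with $du=0$ at the point. This Cauchy problem is noncharacteristic, so the method of characteristics gives a smooth local solution.

The derivative $\partial_ru$ enters only through $r\partial_ru$, so characteristics preserve the sign of $r$. Hence $u=0$ for $r\le0$. Multiply these local solutions by cutoffs in $\theta$ equal to $1$ near $\theta_j(0)$, and extend by zero. If there are no curves, take $u=\psi_0=0$.

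Away from the curves we have $\tilde z\ne0$, and for small $|r|$ property (R) determines $t$ so that (A.7) holds. By uniqueness, $t=1$ near the curves and for $r\le0$. Let $C^q$ be the value of $\Phi_n$ at the arguments in (A.7). Then $C^q-\tilde C$ is smooth in $(r,\theta)$ and vanishes for $r\le0$. Its restriction to $r>0$ therefore extends to a smooth flat function of $x$. This proves properties 1 and 2, with $w^q=w$.

*Step 4: the subsolution.* Put $\psi=\tau r^2\psi_0$. The function $G(s^q-\psi)$ extends smoothly to $r=0$. For $r=\tau=0$ it is nonpositive and vanishes only at the points $\theta_j(0)$. At those points its $\tau$-derivative is $-\langle\xi,\partial_\theta\psi_0\rangle/|\zeta|<0$. For small $\tau>0$ it is thus negative on the whole sphere $r=0$, and hence uniformly negative for small $r$. This proves property 3. ∎

### A.4. The global construction

*Proof of Theorem 3.1.*

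*Step 1: a global subsolution.* Fix a small $\kappa\in(0,\kappa_0/2)$. Choose $\eta<\kappa/2$ so small that $h_n(w,y,0)<\kappa/4$ whenever $|w|,|y|\le2\eta$. Take $w_0,f$ from Lemma A2 and put $s_0=\kappa+f$. Then $s_0$ is a subsolution on $\mathcal M'$ for any $w$ satisfying
$$
|w|\le2\eta,\qquad|\nabla w|\ge\tfrac12|\nabla w_0|.\tag{A.8}
$$

If $m\ge3$, choose $w'$ with $|w'|<\eta$ and $\nabla w'\ne0$ at the critical points of $w_0$. Let $w$ have components $(w_0,w',0,\dots,0)$ in an orthonormal basis of $\mathbb R^m_0$. Then (A.8) holds and $\mathcal P=\emptyset$. Put $s_1=s_0$.

Now let $m=2$. A multiple of $\operatorname{diag}(d-1,d-3,\dots,1-d)$ has $W=0$ and $S=\kappa$, and $(W,S)$ is a submersion on the diagonal matrices there. So, if $\eta$ was chosen small enough, each critical point $q$ of $w_0$ admits a diagonal $C_*$ with distinct entries, $W(C_*)=w_0(q)$ and $S(C_*)=\kappa$.

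Choose normal coordinates that diagonalize the Hessian $A_q$ of $w_0$ at $q$. Apply Lemma A3 with $A_0$ having the signs of $A_q$, and with $\Lambda\ge\max(\|A_q\|,4\|A'\|)$. For $0\le t\le1$ we have
$$
|((1-t)A_q+t\Lambda A_0)x|\ge\max(|A_qx|,\,t\Lambda|x|),
$$
and therefore $|((1-t)A_q+tA)x|\ge\frac34|A_qx|$.

Using a function of $\log|x|$, we can find a cutoff $\varphi$, equal to $1$ near $q$, whose support and $\sup|x||\nabla\varphi|$ are arbitrarily small. Put $w=w_0+\varphi(w^q-w_0)$ near each $q$, and $w=w_0$ elsewhere. Then
$$
\nabla w=((1-\varphi)A_q+\varphi A)x+O(|x|^2)+O(|x|^2|\nabla\varphi|).
$$
So (A.8) holds for suitable $\varphi$, and $\mathcal P$ is the critical set of $w_0$.

Both $s_0$ and $s^q$ have value $\kappa$ and gradient $-Y(q)$ at $q$. Hence $s^q-\psi-s_0=O(|x|^2)$. Take a second cutoff $\varphi'$ of the same kind, supported where $\varphi=1$, and put
$$
s_1=s_0+\varphi'(s^q-\psi-s_0)
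$$
near each $q$, with $s_1=s_0$ elsewhere. Since $|\nabla w|\ge c|x|$, convexity gives
$$
G(s_1)\le(1-\varphi')G(s_0)+\varphi'G(s^q-\psi)+O(|x||\nabla\varphi'|).
$$

In both cases we obtain a subsolution on $\mathcal M'$, say $G(s_1)\le-c_1<0$. Near each $q\in\mathcal P$ it equals $s^q-\psi$.

*Step 2: a solution where the slack vanishes.* Choose a section $z$ of $K$ that is transverse to zero and equals $z^q$ near each $q\in\mathcal P$. Let $\Gamma$ be its zero set. By (A.2), there are three possibilities:

- for $(d,m)=(2,3)$, the set $\Gamma$ is finite;
- for $(d,m)=(3,2)$, it is a finite union of circles and of arcs ending in $\mathcal P$;
- in all other cases it is empty.

There is a function $\psi$ near $\Gamma$ with $\psi=0$ and $d\psi\ne0$ on $\Gamma$, agreeing near $\mathcal P$ with the functions of Lemma A3. For isolated points this is clear. For curves, the conormal bundle has rank two over a one-dimensional base, so the conormal field given near the ends extends without zeros. A partition of unity realizes the extension as $d\psi$.

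Near $\Gamma$ we have $\mathcal H(x,\nabla s_1,z)<s_1$. By convexity, at each nearby point of $\{\psi=0\}$ there is a unique $t>0$ with
$$
\mathcal H(x,\nabla s_1+t\nabla\psi,z)=s_1,
$$
and the $t$-derivative is positive there. Thus the value $s_1$ and the gradient $\nabla s_1+t\nabla\psi$ are smooth noncharacteristic Cauchy data on $\{\psi=0\}$. They determine a solution of (A.3) near $\Gamma$.

Near $q\in\mathcal P$ these are the data of $s^q$, with $t=1$, so the two solutions agree by uniqueness. Together they give a smooth function $s_2<\kappa_0$ on a neighborhood $U$ of $\mathcal P\cup\Gamma$, which solves (A.3) on $U\setminus\mathcal P$. Since $h_n$ has a strict minimum in $z$ at $z=0$, we have $G(s_2)<0$ on $U\setminus(\mathcal P\cup\Gamma)$. The difference $v=s_2-s_1$ extends continuously to $U$ and vanishes on $\mathcal P\cup\Gamma$.

*Step 3: patching.* Let $\varphi$ now be a cutoff supported in $U$ and equal to $1$ near $\mathcal P\cup\Gamma$. For small $b>0$, choose a smooth odd function $\Theta$ that is the identity on $[0,b]$, concave on $[0,\infty)$, and constant on $[2b,\infty)$. Then
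$$
0\le\Theta'\le1,\qquad|\Theta|\le2b,\qquad|\Theta(v)-v\Theta'(v)|\le2b\,(1-\Theta'(v)).
$$
Put $s=s_1+\varphi\,\Theta(v)$ and $\omega=\varphi\,\Theta'(v)$. The function $s$ equals $s_2$ near $\mathcal P\cup\Gamma$, so it is smooth on $\mathcal M$. On $U$ it lies between $s_1$ and $s_2$, so $s<\kappa_0$. Moreover,
$$
\nabla s=(1-\omega)\nabla s_1+\omega\nabla s_2+\Theta(v)\nabla\varphi,\qquad s\ge(1-\omega)s_1+\omega s_2-2b(1-\omega).
$$
By convexity,
$$
G(s)\le\omega\,G(s_2)-(1-\omega)(c_1-2b)+O(b)\,|\nabla\varphi| .
$$
The support of $\nabla\varphi$ is a compact subset of $U\setminus(\mathcal P\cup\Gamma)$, on which $G(s_2)$ is uniformly negative. For small $b$, therefore, $G(s)<0$ throughout $\mathcal M'\setminus\Gamma$.

On this set, use (R) to rescale $z$ so that (A.3) holds. Near $\mathcal P\cup\Gamma$ the equation already holds, so the scaling factor is $1$ there. The resulting field $C$ is smooth on $\mathcal M'$ and equals $C^q$ near each $q\in\mathcal P$. It is a smooth global solution of (A.1) with $S(C)<\kappa_0$.

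*Step 4: the sensors.* Take $Y=X/(\frac12-\alpha)$. By (1), the metrics $g_i=g(B_i^{-1}\cdot,\cdot)$ attain $L$. Given $\delta'\in(0,1)$, a sufficiently small $\kappa_0$ ensures that
$$
(1-\delta')mg<g_i<(1+\delta')mg .
$$
By [12], there is an isometric embedding $j_i$ of the metric $g_i-(1-\delta')mg$. Then $\iota_i=(\sqrt{1-\delta'}\,\iota,\ j_i)$ induces $g_i$.

The map $j_i$ is $\sqrt{2\delta'}$-Lipschitz for the geodesic distance of $mg$. That distance is at most a constant times $|\iota(x)-\iota(x')|$, with the constant depending only on $\iota$. Hence (2) holds for small $\delta'$. ∎

## Appendix B. Proof of Theorem 3.2

By (1), the drift is a nonzero constant multiple of $F(B)$. On a surface, such a factor changes neither zeros nor indices. Write $B_1=aI+Q$ with $Q$ traceless, and put $\varrho=\frac12\operatorname{tr}Q^2$. Then
$$
F=(aI+Q)\nabla\log(a^2-\varrho)+((1-a)I-Q)\nabla\log((1-a)^2-\varrho).\tag{B.1}
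$$
The zeros of $Q$ are the points where the two sensor metrics are conformal.

*Proof of (a).* We have $|\nabla\varrho|=O(|Q|)$. Up to terms of size $O(|Q|)$, the two summands of (B.1) are $2\nabla a$ and $-2\nabla a$. Hence $|F|\le c|Q|$ for some constant $c$.

Every zero $q$ of $Q$ is thus a zero of $F$. As that zero of $F$ is nondegenerate, $|Q(x)|\ge c'\operatorname{dist}(x,q)$ near $q$. So $q$ is a nondegenerate zero of $Q$, which is a section of a bundle of rank two.

In an orthonormal frame,
$$
Q=\sqrt\varrho\begin{pmatrix}\cos2\phi&\sin2\phi\\ \sin2\phi&-\cos2\phi\end{pmatrix},
$$
where $\phi$ is the angle of the top eigenline. This line field therefore has index $\pm\frac12$ at each zero of $Q$. By the Poincaré–Hopf theorem for line fields, as in the classical count of umbilics [15], the indices sum to $\chi(\mathcal M)$. So $Q$, and hence $F$, has at least $2|\chi(\mathcal M)|$ zeros. ∎

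*Proof of (b).* Select $2|\chi(\mathcal M)|$ of the zeros of $X$, and let $\sigma$ be the sign of $\chi(\mathcal M)$. Near a selected zero, in normal coordinates and an orthonormal frame equal to $(\partial_i)$ at the origin, take
$$
a=\tfrac12+\beta x_1,\qquad Q=\begin{pmatrix}x_1&2\sigma x_2\\2\sigma x_2&-x_1\end{pmatrix}.
$$
The eigenline has index $\sigma/2$, and (B.1) gives
$$
F=8\big((\beta-1)x_1,\ (2\sigma\beta-4)x_2\big)+O(|x|^2).
$$
This has index $+1$ for $\beta=0$ and $-1$ for $\beta=3/2$, so we can match the index of $X$.

Where $B_1$ has eigenvalues $b_1>b_2$ and unit eigenvectors $e_1,e_2$, put $t_j=\log(b_j/(1-b_j))$. Direct differentiation gives
$$
F=(b_1-b_2)\big(e_1(t_2)\,e_1-e_2(t_1)\,e_2\big).\tag{B.2}
$$
Near each remaining zero of $X$, take $B_1$ diagonal in such a frame, with $t_2=x_1^2$ and $t_1=1\mp x_2^2$. This gives a nondegenerate zero of either index.

The indices of the local line fields sum to $\chi(\mathcal M)$, and so do those of the local vector fields $F$. Since $\mathcal M$ is connected, both extend over the rest of $\mathcal M$ without further singularities. Fix the extended line field as the direction of $e_1$, and extend the functions $t_1>t_2$ arbitrarily.

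It remains to modify $(t_1,t_2)$ away from the zeros so that $t_1>t_2$ and (B.2) does not vanish. This is an open first-order differential relation. The map from the derivatives of $(t_1,t_2)$ to (B.2) is linear and onto. The extended vector field therefore provides a formal solution, that is, a section of the jet bundle lying in the relation, which is genuine near the zeros.

We use Gromov's convex integration theorem [13, §2.4], [16, Ch. 18] in the following form. Suppose that near every point an open first-order relation is ample in the coordinate directions of some chart. This means that, when all jet variables except one partial derivative are fixed, each component of the allowed set has the whole space as its convex hull. Then a formal solution that is genuine near a closed set can be replaced by a genuine solution, without change near that set.

Choose charts with $dx_j(e_i)\ne0$ for all $i,j$. With the other variables fixed, (B.2) is an affine isomorphism in $(\partial_jt_1,\partial_jt_2)$. Each nonempty allowed set is a plane minus a point, so the theorem applies. ∎

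*Proof of (c).* Let $Y=X/(\frac12-\alpha)$. Choose generic functions $\psi_1,\psi_2$, so that $\psi_1$, $\psi_2$ and $\psi_1\pm\psi_2$ are Morse, and $\psi_1,\psi_2$ have no common critical point. By a partition of unity, $Y=2\sum_kQ_k\nabla\psi_k$ with smooth traceless symmetric $Q_k$. In the notation of Section A.3, put
$$
C_\lambda=\lambda^{-1/2}\sum_{k=1}^2\big(\cos(\lambda\psi_k)\,Q_k+\sin(\lambda\psi_k)\,I\big).
$$
This defines a splitting for large $\lambda$. Since $W(C)=2\operatorname{tr}C+O(|C|^3)$,
$$
C_\lambda\nabla\big(W(C_\lambda)\big)=4\sum_{k,l}\big(\cos(\lambda\psi_k)Q_k+\sin(\lambda\psi_k)I\big)\cos(\lambda\psi_l)\nabla\psi_l+O(1/\lambda).
$$
By the Riemann–Lebesgue lemma, this tends to $Y$ weak-$*$ in $L^\infty$. Also $S(C_\lambda)=O(1/\lambda)$ has bounded gradient, and that gradient tends weak-$*$ to $0$. Hence the attainable operators $L_\lambda=L^g+X_\lambda$ have bounded drifts converging weak-$*$ to $X$.

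The products $v\nabla u$ with $\|v\|_{H^1},\|u\|_{H^2}\le1$ form a precompact subset of $L^1$. Therefore the first-order operator $X_\lambda-X:H^2\to H^{-1}$ tends to zero in norm. For large real $\beta$, the resolvents $(\beta-L_\lambda)^{-1}:H^{-1}\to H^1$ are uniformly bounded by the Lax–Milgram theorem, and $(\beta-L)^{-1}$ maps $L^2$ boundedly to $H^2$. The identity
$$
(\beta-L_\lambda)^{-1}-(\beta-L)^{-1}=(\beta-L_\lambda)^{-1}(X_\lambda-X)(\beta-L)^{-1}
$$
now gives norm convergence on $L^2$. ∎
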